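# How strong can a compact lecture-hall model be? Tight bounds for static cuts under metric distances

Claude

*Autonomous unpublished manuscript*

Preprint, not peer reviewed. January 2027

## Abstract

Raviv (2026) linearizes the lecture-hall assignment problem with one distance variable per successor pair, tightened by at most $n^2$ biclique cuts per pair, where $n$ is the number of halls. We determine how far this design can be improved when the walking distances form a metric. The *loss* of a model is the worst-case ratio of the bound of the disaggregated (transportation) linearization to the model's own root bound.

For every metric on $n$ halls, the least loss attainable with $k$ continuous variables and $N\ge n^2$ inequalities per pair, chosen from the distances alone, is
$$\Theta\Big(\sqrt{n/(k\log N)}\Big).$$
This holds for $k=1$ and $N\le 2^n$, and for every $k$ with $k\log N\le n/\log^3 n$. The constants are absolute, so the order does not depend on the layout of the campus. The lower bound is an integrality gap on instances with a single group of students. For $k=1$ and polynomial $N$, the upper bound improves the factor $O(\sqrt n)$ available for general norms, and it extends to all Lipschitz polytopes a rate recently obtained for zonotopes. By comparison, the complete biclique family has worst-case loss exactly $n-1$, and Raviv's anchor procedure can lose $2^{\Omega(n)}$ on instances with exponentially many lectures.

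**Keywords:** lecture-hall assignment, compact linearization, biclique inequalities, integrality gap, transportation cost norm, approximation by polytopes

## 1. Introduction and background

When two consecutive lectures share students, the cost of placing them depends on the distance between their halls. A linear model can record this cost with a variable for every pair of halls, but on a campus with hundreds of halls such a model is very large. Raviv (2026) uses a single distance variable for each pair of consecutive lectures. It is tied to the assignment variables by *biclique cuts*, generated in advance from the distances and the compatible halls. On his two benchmark sets, the root bounds fall short of the best known lower bounds by only 0.09% and 0.01% on average. He leaves the formal study of the strength of these cuts open.

These results raise a design question. If a model may spend $k$ variables and $N$ precomputed inequalities on each pair of lectures, how strong can it be, and how does the answer depend on the campus? Three streams of literature bear on this question.

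The first concerns linearizations. Disaggregated models of the quadratic assignment problem (Adams and Johnson, 1994) and of metric labeling (Chekuri et al., 2004) contain a transportation problem for each interacting pair. This transportation problem describes the convex hull for that pair. It is therefore the benchmark for any family of inequalities that treats one pair at a time.

A second stream concerns the approximation of convex bodies by polytopes. For metric distances, choosing $N$ cuts amounts to choosing $N$ points in the polytope of 1-Lipschitz functions. Barvinok (2014) approximates every symmetric convex body in $\mathbb R^n$ within $O(\sqrt n)$ using polynomially many vertices. For Euclidean balls and cubes, the factor improves to $O(\sqrt{n/\log n})$ (Kochol, 1994; Brieden et al., 2001). Eisenbrand et al. (2026) obtain this rate for all zonotopes. They also show, in their Remark 5.5, that general symmetric bodies require $\Omega(\sqrt n)$ for every fixed polynomial budget.

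A third stream studies the transportation cost norm. It embeds into $\ell_1$ with distortion $O(\log n)$ (Charikar, 2002; Fakcharoenphol et al., 2004). This order is necessary for expanders (Linial et al., 1995), and the distortion is unbounded even for planar grids (Naor and Schechtman, 2007). Lipschitz polytopes can thus be a factor of order $\log n$ away from every zonotope, which is more than the zonotope result gains. On the other hand, the norm always has a subspace of dimension $\lfloor n/2\rfloor$ that is 2-isomorphic to $\ell_1^{\lfloor n/2\rfloor}$ (Dilworth et al., 2020). This shows that few cuts underestimate the norm at some point. It does not supply an assignment instance with a weak root bound.

**Research gap and contribution.** For one variable and polynomially many cuts per pair, the best guarantee that follows from these results on a general metric is $O(\sqrt n)$. With more variables, the $\ell_1$ embedding gives bounds that carry extra logarithmic factors. We determine the exact order, $\sqrt{n/(k\log N)}$, for each individual metric. The result requires $N\ge n^2$ and either $k=1$, $N\le 2^n$, or $k\log N\le n/\log^3n$ (Corollary 8).

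For the lower bound, every hall becomes expensive periodically, with a period proportional to the distance to its nearest neighbor. For the upper bound, we repeatedly coarsen the campus so that the number of halls falls much faster than the distortion grows. Table 1 compares the outcome with the biclique cuts.

*Table 1: Loss with one distance variable per pair and metric distances.*

| Cuts per pair | Loss | Scope |
|---|---|---|
| Anchor procedure, at most $n^2$ cuts | at least $2^{(n-1)/2}/3$ | some campus, $n$ odd, exponentially many lectures |
| All biclique cuts | exactly $n-1$ | worst campus |
| Best $n^2$ cuts | $\Theta(\sqrt{n/\log n})$ | every campus |

## 2. Problem statement and lower bound

We write $\log$ for the binary logarithm. All implicit constants are absolute. The following assumption, which Raviv's model does not require, is in force throughout.

**Metric assumption.** The *campus* $(H,d)$ is a metric space with $n\ge2$ halls.

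An instance specifies lectures $L$, compatible halls $H(l)$, successor pairs $A'$ with weights $c_{l_1l_2}>0$, and penalties $p_{lh}\ge0$. Let $\mathcal C$ be the family of maximal sets of mutually overlapping lectures. A *fractional assignment* gives each lecture a probability vector $x_l$ supported on $H(l)$, with $\sum_{l\in C}x_{lh}\le1$ for all $C\in\mathcal C$ and $h\in H$. The compact model minimizes
$$\sum_{(l_1,l_2)\in A'}c_{l_1l_2}z_{l_1l_2}+\sum_{l,h}p_{lh}x_{lh}, \tag{1}$$
where, in an integer solution, $z_{l_1l_2}$ must be at least the distance between the two assigned halls. For a single pair we write $x,y,z$ in place of $x_{l_1},x_{l_2},z_{l_1l_2}$. We denote the unit vector of hall $h$ by $e_h$.

**Transport bound.** For $\mu\in\mathbb R^H$ with zero sum, let
$$\|\mu\|=\max\{\langle f,\mu\rangle: f\text{ is 1-Lipschitz on }H\}.$$
By Kantorovich–Rubinstein duality, $\|x-y\|$ is the least expected distance over all couplings of $x$ and $y$. In particular, the norm of a vector supported on $Z\subseteq H$ is the same in $Z$ and in $H$. The *transport bound* is the minimum of (1) over fractional assignments, with $z=\|x-y\|$ for each pair.

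**Linking system.** A linking system of size $(k,N)$ consists of at most $N$ linear inequalities in $x$, $y$ and at most $k$ continuous variables, one of which is $z$. The bound $z\ge0$ is always present and is not counted. The system must be *valid*: each point $(x,y,z)=(e_h,e_{h'},d(h,h'))$ extends to a solution. Let $\psi(x,y)$ be the least feasible $z$. By convexity, $\psi(x,y)\le\|x-y\|$. The *root bound* is the minimum of (1) with $z=\psi(x,y)$ for each pair.

**Loss.** The loss of a linking system is the least $\gamma$ such that the transport bound is at most $\gamma$ times the root bound on every instance on the campus. Since penalties are nonnegative, the inequality $\|x-y\|\le\gamma\psi(x,y)$ for all $x,y$ implies loss at most $\gamma$. Let $\Gamma_d(k,N)$ be the infimum of the loss over systems of size $(k,N)$.

**Single-cohort instance.** Such an instance has consecutive, non-overlapping lectures $0,\dots,T$, full compatibility, and successor pairs $(t-1,t)$ of weight one. Its transport bound equals its integer optimum. Indeed, optimal couplings of consecutive lectures define a Markov chain, that is, a random integer solution with the same expected cost.

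We first eliminate the additional variables.

**Lemma 1.** *For every linking system of size $(k,N)$ there is a set $F$ of at most $(N+1)^k$ 1-Lipschitz functions such that $\psi(x,y)\le\max_{f\in F}\langle f,x-y\rangle$ for all probability vectors $x,y$.*

*Proof.* The linear program defining $\psi(x,y)$ is feasible and bounded. Its dual has at most $N+1$ nonnegative variables and at most $k$ equations, and only the dual objective depends on $(x,y)$. A dual vertex is determined by its support, which is nonempty and has at most $k$ elements. Hence $\psi$ is the maximum of at most $(N+1)^k$ affine functions.

Using $\sum_hx_h=1$, write one of them as $\langle a,x\rangle+\langle b,y\rangle$. Validity gives $a_h+b_{h'}\le d(h,h')$. The function $f(h)=\min_{h'}(d(h,h')-b_{h'})$ is 1-Lipschitz and satisfies $a\le f\le-b$. Thus $\langle a,x\rangle+\langle b,y\rangle\le\langle f,x-y\rangle$. ∎

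**Proposition 2.** *For every campus there is a number $T$ with the following property. Assign to each pair $(t-1,t)$, $1\le t\le T$, any linking system of size $(k,N)$, where $k,N\ge1$. Then there are penalties for which the single-cohort instance has a positive optimum that is at least*
$$\frac1{250}\sqrt{\frac{n}{k\ln(N+1)}}$$
*times its root bound. In particular, $\Gamma_d(k,N)$ is at least this quantity.*

*Proof.* Let $r_h$ be the distance from $h$ to its nearest other hall. Scale distances so that $\min_hr_h=1$, and put $T=\lceil58\max_hr_h\rceil$.

*Overflow halls.* Order the unordered pairs of halls by length, breaking ties arbitrarily. Let $E(h)=\{h,\nu(h)\}$ be the first pair containing $h$. For each hall $v$, list the halls $h$ with $\nu(h)=v$ in increasing order of $E(h)$. Let $\sigma(h)$ be the predecessor of $h$ in its list, or $v$ if $h$ is first. Then
$$r_{\sigma(h)}\le r_h,\qquad d(h,\sigma(h))\le2r_h,\qquad|\sigma^{-1}(h)|\le2. \tag{2}$$
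The pair $E(\sigma(h))$ precedes or equals $E(h)$. If they are equal, then $\sigma$ exchanges $h$ and $\sigma(h)$, and $r_h=r_{\sigma(h)}$. We call two such halls *partners*. Every orbit of $\sigma$ therefore ends in two partners.

*Penalties.* Let $\omega$ be the continuous function of period 27 that rises linearly from 0 to 1 on $[0,1]$, equals 1 on $[1,2]$, falls linearly to 0 on $[2,3]$, and vanishes on $[3,27]$. For real $s$, put
$$\alpha_h(s)=\omega(s/r_h+\phi_h).$$
The phases $\phi_h$ are uniform modulo 27. They are independent, except that the phase of one hall in each pair of partners is that of the other plus 13. Call $h$ *active* at time $s$ if $\alpha_h(s)>0$. This has probability $1/9$, and partners are never active together. Set $p_{th}=T$ if $\alpha_h(t)=1$, and $p_{th}=0$ otherwise.

*Integer solutions.* We claim that the optimum is at least $T/58$ for all phases. It suffices to consider a solution that pays no penalty. Split it into maximal runs of consecutive lectures in the same hall.

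Every time interval of length $28r_h$ contains a closed interval of length $r_h\ge1$ on which $\alpha_h=1$, and hence a penalized integer time. A run in $h$ therefore has at most $29r_h$ lectures. The last run has at most $T/2$ lectures, so the other runs together have at least $T/2$. Each of these other runs is followed by a walk of length at least $r_h$, where $h$ is its hall. The total distance is thus at least $T/58$.

*A fractional solution.* For each $s$, start with mass $1/n$ at every hall. Of the mass that starts or arrives at $h$, the fraction $1-\alpha_h(s)$ stays there and the rest moves on to $\sigma(h)$. The process ends, because one hall in each pair of partners is inactive. Let $x(s)$ be the final distribution. If $\alpha_h(s)=1$, then $x_h(s)=0$. Assigning $x(t)$ to lecture $t$ therefore incurs no penalty.

Call $W=(g,\sigma(g),\dots,\sigma^i(g))$, $i\ge0$, a *chain* if it does not contain two partners. Its halls are distinct. Let $\bar W$ denote its last hall. Summing over the steps taken by the mass gives, for every function $f$,
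$$\langle f,x(s)\rangle=\frac1n\sum_hf(h)+\frac1n\sum_W\big(f(\sigma(\bar W))-f(\bar W)\big)\prod_{g\in W}\alpha_g(s). \tag{3}$$

Fix $s$, and let $Q_h$ be the number of chains that contain $h$ and consist of active halls. By (2), at most $2^i$ chains have $i$ halls before $h$ and $j$ halls after it. Each is entirely active with probability $9^{-(i+j+1)}$. The triangle inequality in $L_2$ yields
$$(\mathbb E\,Q_h^2)^{1/2}\le\sum_{i,j\ge0}2^i\,3^{-(i+j+1)}=\tfrac32. \tag{4}$$

Now condition on all the values $\alpha_h(s)$. For halls with $0<\alpha_h(s)<1$, the derivatives are $\alpha_h'(s)=\varepsilon_h/r_h$, with independent uniform signs $\varepsilon_h$. The other derivatives vanish almost surely. If $f$ is 1-Lipschitz and $h\in W$, then (2) gives $|f(\sigma(\bar W))-f(\bar W)|\le2r_h$. Differentiating (3), we obtain
$$-\frac{d}{ds}\langle f,x(s)\rangle=\sum_h\varepsilon_h\beta_h(f),\qquad|\beta_h(f)|\le\frac{2Q_h}{n},$$
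where the coefficients $\beta_h(f)$ are determined by the conditioning.

Let $F_t$ be the set given by Lemma 1 for the pair $(t-1,t)$, and put $R=(N+1)^k$. For at most $R$ vectors $\beta$, the subgaussian maximal inequality states that $\mathbb E\max_\beta\langle\varepsilon,\beta\rangle\le\sqrt{2\ln R}\,\max_\beta\|\beta\|_2$. Together with Jensen's inequality and (4), this gives
$$\mathbb E\max_{f\in F_t}\Big(-\frac d{ds}\langle f,x(s)\rangle\Big)\le\sqrt{2\ln R}\cdot\frac2n\sqrt{\frac{9n}4}=3\sqrt{\frac{2\ln R}n}.$$
Integrating over $[t-1,t]$ gives the same bound for $\mathbb E\max_{f\in F_t}\langle f,x(t-1)-x(t)\rangle$. Some choice of phases therefore has root bound at most $3T\sqrt{2\ln R/n}$. Since $58\cdot3\sqrt2<250$, the result follows. ∎

If all nearest-neighbor distances are equal, as on a regular grid, the instance has only 59 lectures. For $k=1$, inequalities that involve many lectures at once do not help either.

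**Corollary 3.** *Proposition 2 remains true with $k=1$ if the linking systems are replaced by any linear inequalities in the variables $x_0,\dots,x_T,z_1,\dots,z_T$, provided that they hold for all integer solutions of the compact model, do not depend on the penalties, and contain each $z_t$ at most $N$ times.*

*Proof.* By the Markov chain argument, the convex hull of the integer solutions is described by the simplex constraints and finitely many cuts $z_t\ge\langle f,x_{t-1}-x_t\rangle$ with $f$ 1-Lipschitz. By Farkas' lemma, each given inequality follows from the simplex constraints and a nonnegative combination of these cuts. The total weight on pair $t$ is the coefficient of $z_t$.

The weighted average of the cuts used for one pair is again such a cut. Hence all the given inequalities follow from at most $N$ cuts per pair. Apply Proposition 2 to these cuts. ∎

## 3. Models and matching upper bound

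We now construct linking systems that match Proposition 2. Fix the constants
$$q=120,\qquad m=2^q,\qquad\lambda=100q,\qquad K=2m^2\lambda .$$
They satisfy $2\lambda\le m^{1/8}$, and we make no attempt to optimize them.

### 3.1. Spanning-tree cuts

**Lemma 4.** *Let $U\subsetneq H$. There are $|U|$ functions of the form $d(S,H\setminus S)\,\mathbf 1_S$, with $\emptyset\ne S\subseteq U$, such that every 1-Lipschitz function vanishing outside $U$ is a linear combination of them with coefficients in $[-1,1]$. Each of these functions is 1-Lipschitz.*

*Proof.* Contract $H\setminus U$ to a root, joined to each $h\in U$ by an edge of length $d(h,H\setminus U)$, and take a minimum spanning tree. For a tree edge $e$, let $S_e$ be the side of $e$ that does not contain the root. By minimality, $e$ has length $d(S_e,H\setminus S_e)$.

A function vanishing outside $U$ is the sum, over tree edges $e$, of its increment along $e$ times $\mathbf 1_{S_e}$. If it is 1-Lipschitz, each increment is at most the length of $e$ in absolute value. The last assertion is immediate. ∎

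### 3.2. Coarsening the campus

The next lemma is the main step. It combines the density nets of Chan et al. (2006) with a Lipschitz partition of unity, in the spirit of Lee and Naor (2005) and the local embeddings of Abraham et al. (2007). The number of halls falls by a factor $m$, while the norm grows by a factor of only $O(\log m)$. The much larger constant $K$ is paid once at each level and does not compound.

**Lemma 5.** *For every campus there are a nonempty set $Z\subseteq H$ with $|Z|\le\max\{1,n/m\}$, a linear map $P$ from zero-sum vectors on $H$ to zero-sum vectors on $Z$, and a list $G$ of at most $mn$ functions, such that for all zero-sum $\mu$,*
$$\|P\mu\|\le\lambda\|\mu\|,\qquad\sum_{g\in G}|\langle g,\mu\rangle|\le K\|\mu\|,\qquad\|\mu\|\le\|P\mu\|+\sum_{g\in G}|\langle g,\mu\rangle|. \tag{5}$$

*Proof.* If $n<m$, let $Z$ be a single hall, let $P=0$, and take $G$ from Lemma 4 with $U=H\setminus Z$. Assume from now on that $n\ge m$.

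*The set $Z$.* Let $\rho(h)>0$ be the least radius of a closed ball around $h$ containing at least $m$ halls. The function $\rho$ is 1-Lipschitz, and fewer than $m$ halls lie at distance less than $\rho(h)$ from $h$.

Scan the halls by nondecreasing $\rho$. Put a hall in $Z$ if its ball is disjoint from the balls of the halls already chosen. Then $|Z|\le n/m$, and each $h$ has some $\pi(h)\in Z$ with $d(h,\pi(h))\le2\rho(h)$.

*A partition of unity.* For $h,v\in H$, let
$$a_h(v)=\max\{0,\rho(h)-2d(h,v)\},\qquad\theta_h(v)=a_h(v)^q/\|a_h\|_q^q .$$
Each $\theta_h$ is a probability vector with fewer than $m$ nonzero entries. If $\theta_h(v)>0$, then $d(h,v)<\rho(h)/2$, and consequently
$$d(h,v)<\rho(v)\le\tfrac32\rho(h),\qquad d(h,\pi(v))\le4\rho(h). \tag{6}$$
In particular, the set $U_v=\{h:\theta_h(v)>0\}$ has fewer than $m$ elements.

Fix halls $h,h'$. Put $\delta=d(h,h')$ and $A=\max\{\|a_h\|_q,\|a_{h'}\|_q\}$, so that $A\ge\max\{\rho(h),\rho(h')\}$. The vectors $a_h$ and $a_{h'}$ differ in at most $2m$ entries, each by at most $3\delta$. The inequality $|s^q-t^q|\le q|s-t|\max\{s,t\}^{q-1}$ and Hölder's inequality give
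$$\sum_v|a_h(v)^q-a_{h'}(v)^q|\le q\cdot3\delta(2m)^{1/q}\cdot(2A^q)^{(q-1)/q}=12q\delta A^{q-1}.$$
Normalizing two nonzero vectors $u,u'$ in $\ell_1$ leaves them at distance at most $2\|u-u'\|_1/\max\{\|u\|_1,\|u'\|_1\}$. Therefore
$$\|\theta_h-\theta_{h'}\|_1\le\frac{24q\,d(h,h')}{\max\{\rho(h),\rho(h')\}}. \tag{7}$$

*The map $P$.* Define $P\mu=\sum_{h,v}\mu(h)\theta_h(v)e_{\pi(v)}$, which has zero sum. For a 1-Lipschitz function $f$, put $f_v(h)=\theta_h(v)\big(f(h)-f(\pi(v))\big)$. Then
$$\langle f,\mu\rangle=\langle f,P\mu\rangle+\sum_v\langle f_v,\mu\rangle. \tag{8}$$
For those $v$ with $\theta_h(v)\ge\theta_{h'}(v)$, write
$$f_v(h)-f_v(h')=\big(\theta_h(v)-\theta_{h'}(v)\big)\big(f(h)-f(\pi(v))\big)+\theta_{h'}(v)\big(f(h)-f(h')\big).$$
For the other $v$, exchange the roles of $h$ and $h'$. By (6) and (7),
$$\sum_v|f_v(h)-f_v(h')|\le(96q+1)\,d(h,h')\le(\lambda-1)\,d(h,h'). \tag{9}$$
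Thus $f-\sum_vf_v$ is $\lambda$-Lipschitz, and (8) gives the first inequality in (5).

*The list $G$.* For every $v$, apply Lemma 4 to $U_v$ and multiply the resulting functions by $\lambda$. Let $G$ be the list of all these functions, so that $|G|\le mn$. By (9), each $f_v$ is $\lambda$-Lipschitz, and it vanishes outside $U_v$. It is therefore a combination of the functions belonging to $v$, with coefficients in $[-1,1]$. Now (8) gives the third inequality in (5).

Finally, each member of $G$ is $\lambda$-Lipschitz, and at most $m^2$ members are nonzero at any one hall. Every signed sum of the members of $G$ is thus $K$-Lipschitz, which gives the second inequality. ∎

### 3.3. The linking system

We need a standard fact about random signs (see Schechtman, 1981), whose short proof we include.

**Lemma 6.** *For every $\ell\ge1$ there is a list $\Xi$ of $256\ell$ vectors in $\{-1,1\}^\ell$ such that $|\Xi|^{-1}\sum_{\xi\in\Xi}|\langle\xi,u\rangle|\ge\|u\|_2/4$ for all $u\in\mathbb R^\ell$.*

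*Proof.* Choose the vectors independently and uniformly. For a unit vector $u$, we have $\mathbb E\langle\xi,u\rangle^2=1$ and $\mathbb E\langle\xi,u\rangle^4\le3$. Hölder's inequality gives $\mathbb E|\langle\xi,u\rangle|\ge1/\sqrt3$.

Symmetrization and the contraction principle each cost a factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). They bound the expected largest deviation of the average from its mean, over all unit vectors $u$, by
$$\frac4{|\Xi|}\,\mathbb E\Big\|\sum_{\xi\in\Xi}\varepsilon_\xi\,\xi\Big\|_2\le4\sqrt{\ell/|\Xi|}=\frac14,$$
where the $\varepsilon_\xi$ are independent signs. Since $1/\sqrt3-1/4>1/4$, a suitable list exists. ∎

For $k\ge2$ we also use two published results.

- The transportation cost norm on $D\ge2$ points embeds linearly into $\ell_1$ with distortion $O(\log D)$ (Charikar, 2002; Fakcharoenphol et al., 2004).
- Every subspace of $\ell_1$ of dimension at most $D$ embeds into $\ell_1^{O(D\log D)}$ with distortion 2 (Talagrand, 1990).

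We apply them only to a campus that has already been coarsened, where their logarithmic losses can be absorbed. The enumeration of signs over a logarithmic number of blocks follows the approach to balls and cubes of Kochol (1994) and Brieden et al. (2001).

**Proposition 7.** *There is an absolute constant $C_0$ with the following property. Let $N\ge C_0n$ and $\beta=\log(N/n)$. Suppose that $k=1$ and $\beta\le n$, or that $k\ge2$ and $k\beta\le n/\log^3n$. Then every campus with $n$ halls has a linking system of size $(k,N)$ such that*
$$\|x-y\|\le O\Big(\sqrt{n/(k\beta)}\Big)\,\psi(x,y)\qquad\text{for all }x,y.$$
*For $k=1$, all its inequalities have the form $z\ge\langle f,x-y\rangle$ with $f$ 1-Lipschitz.*

*Proof.* Put $b=\lfloor\beta/5\rfloor$, which is at least 1 if $C_0\ge32$, and put $t=kb\le n$. Let $\tau=t$ if $k=1$, and $\tau=\max\{1,t/\log n\}$ otherwise.

*Levels.* Starting from $H_0=H$, apply Lemma 5 repeatedly to obtain campuses $H_{j+1}\subseteq H_j$, maps $P_j$ and lists $G_j$. Stop at the first $J$ with $|H_J|\le\tau$. For $j<J$ we have $\tau<|H_j|\le n/m^j$, so
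$$|G_j|\le mn/m^j,\qquad(2\lambda)^J\le m^{J/8}\le(mn/\tau)^{1/8}. \tag{10}$$
Put $\mu_0=\mu=x-y$ and $\mu_{j+1}=P_j\mu_j$. Then $\|\mu_j\|\le\lambda^j\|\mu\|$.

We form a vector $V$, linear in $\mu$, whose coordinates carry weights. For each $j<J$ and $g\in G_j$, it has the coordinate $\langle g,\mu_j\rangle/\kappa_j$, of weight $\kappa_j=4K(2\lambda)^j$. By (5), the coordinates of level $j$ have $\ell_1$-norm at most $2^{-j-2}\|\mu\|$.

If $k\ge2$ and $|H_J|\ge2$, we add a last level. In this case $|H_J|\le t/\log n$. The two cited results give a matrix $M$ with $O(t)$ rows and an absolute constant $C_1$ such that
$$\|\mu_J\|\le\|M\mu_J\|_1\le C_1(\log n)\|\mu_J\|.$$
Append the coordinates of $M\mu_J/\kappa_J$, each of weight $\kappa_J=2C_1\lambda^J\log n$. Their $\ell_1$-norm is at most $\|\mu\|/2$. If instead $|H_J|=1$, then $\mu_J=0$.

In all cases $V$ has $O(n)$ coordinates. Writing $\kappa(i)$ for the weight of coordinate $i$, we obtain from (5)
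$$\|V\|_1\le\|\mu\|,\qquad\|\mu\|\le\sum_i\kappa(i)|V_i|+\begin{cases}\|\mu_J\|,&k=1,\\0,&k\ge2.\end{cases} \tag{11}$$

*Blocks.* List the coordinates level by level and deal them cyclically into $t$ blocks. Pad the blocks with zeros of weight zero to a common length $\ell=O(n/t)$. A block receives at most $1+|G_j|/t$ coordinates of level $j<J$. Since $\kappa_j^2\le16K^2m^{j/4}$, the squared weights of these levels in one block sum to at most
$$16K^2\sum_{j<J}\Big(1+\frac{mn}{m^jt}\Big)m^{j/4}=O\Big(\frac nt+\Big(\frac n\tau\Big)^{1/4}\Big).$$
For $k=1$ this is $O(n/t)$. For $k\ge2$, a block also receives $O(1)$ coordinates of level $J$, which contribute $O((n/\tau)^{1/4}\log^2n)$ by (10). In that case $\log^3n\le n/t$, so
$$(n/\tau)^{1/4}\log^2n\le(n/t)^{1/4}\log^{9/4}n\le n/t.$$
The squared weights in every block therefore sum to $O(n/t)$. Denote the blocks by $V^{ic}\in\mathbb R^\ell$, for $1\le i\le k$ and $1\le c\le b$. The Cauchy–Schwarz inequality within each block gives
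$$\sum_i\kappa(i)|V_i|\le O\big(\sqrt{n/t}\big)\sum_{i,c}\|V^{ic}\|_2. \tag{12}$$

*Inequalities.* Introduce variables $w_1,\dots,w_{k-1}$, and let $w_k$ stand for $z-w_1-\dots-w_{k-1}$. With $\Xi$ from Lemma 6, impose
$$w_i\ge\sum_{c=1}^b\varepsilon_c\langle\xi,V^{ic}\rangle,\qquad\forall\,1\le i\le k,\ \xi\in\Xi,\ \varepsilon\in\{-1,1\}^b. \tag{13}$$
The least $z$ permitted by (13) is $\sum_i\max_{\xi}\sum_c|\langle\xi,V^{ic}\rangle|$. This is at most $\|V\|_1\le\|\mu\|$, so (13) is valid. Replacing each maximum by the average over $\Xi$ shows that
$$z\ge\tfrac14\sum_{i,c}\|V^{ic}\|_2. \tag{14}$$
For $k\ge2$, inequalities (11), (12) and (14) give $\|\mu\|\le O(\sqrt{n/t})\,z$.

For $k=1$, it remains to control $\|\mu_J\|$. The functions on $H_J$ modulo constants, with the Lipschitz norm, form a space of dimension less than $b$. By the usual volume argument, its unit ball has a $\frac12$-net $F$ with $|F|\le5^b$. Add the valid cuts
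$$z\ge\lambda^{-J}\langle f,\mu_J\rangle,\qquad\forall f\in F. \tag{15}$$
They imply $\|\mu_J\|\le2\lambda^Jz=O((n/t)^{1/8})\,z$, so again $\|\mu\|\le O(\sqrt{n/t})\,z$. Every right-hand side in (13) and (15) is a linear function of $\mu$ bounded by $\|\mu\|$. For $k=1$ the inequalities thus have the stated form.

*Size.* There are at most $256\ell k2^b+5^b=O(n5^b)=O(n\sqrt{N/n})$ inequalities. This is at most $N$ if $C_0$ is large enough. Since $t=\Theta(k\beta)$, the proof is complete. ∎

**Corollary 8.** *Let $N\ge n^2$. Suppose that $k=1$ and $N\le2^n$, or that $k\log N\le n/\log^3n$. Then, for every metric $d$ on $n$ halls,*
$$\Gamma_d(k,N)=\Theta\Big(\sqrt{n/(k\log N)}\Big).$$

*Proof.* The lower bound is Proposition 2. For $n\ge C_0$, the upper bound follows from Proposition 7, because $\frac12\log N\le\log(N/n)\le\log N$.

For $n<C_0$, apply Lemma 4 with $|U|=n-1$, and impose $z\ge\pm\langle g,x-y\rangle$ for each resulting function $g$. These $2(n-1)\le N$ cuts have loss at most $n-1<C_0$, while $n/(k\log N)\ge1$ in the stated range. ∎

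The case $k=1$ also determines how well the norm itself can be approximated, down to a linear number of test functions.

**Corollary 9.** *For every metric on $n$ points and $C_0n\le N\le2^n$, the least distortion of a linear embedding of its transportation cost norm into $\ell_\infty^N$ is $\Theta\big(\sqrt{n/\log(N/n)}\big)$.*

*Proof.* For the upper bound, use the functions of Proposition 7 as coordinates.

For the lower bound, let $D=\lfloor n/2\rfloor$. The normed space contains a 2-isomorphic copy of $\ell_1^D$ (Dilworth et al., 2020, Theorem 3.1). An embedding of distortion $\gamma$ therefore yields $2N$ points of $[-1,1]^D$ whose convex hull contains $(2\gamma)^{-1}[-1,1]^D$.

The convex hull of $R\ge2D$ points in the Euclidean unit ball of $\mathbb R^D$ satisfies $\operatorname{vol}^{1/D}=O(\sqrt{\log(R/D)}/D)$ (Carl and Pajor, 1988; Gluskin, 1988). Scaling by $\sqrt D$ gives $1/\gamma=O(\sqrt{\log(N/n)/n})$. ∎

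## 4. Worst-case instances for the biclique cuts

For nonempty sets $S_1,S_2$ of halls and $0\le\delta\le d(S_1,S_2)$, the biclique cut is
$$z\ge\delta\big(x(S_1)+y(S_2)-1\big), \tag{16}$$
where $x(S)=\sum_{h\in S}x_h$. We first allow all such cuts, and then only those generated in Raviv's implementation.

### 4.1. The complete family

**Proposition 10.** *On every campus, some $2(n-1)$ biclique cuts have loss at most $n-1$. On $n$ equally spaced halls along a line, the family of all biclique cuts has loss exactly $n-1$. This value is attained with two time blocks and no penalties.*

*Proof.* Apply Lemma 4 with $|U|=n-1$. It gives $\|x-y\|\le\sum_S d(S,H\setminus S)\,|x(S)-y(S)|$, where the sum runs over $n-1$ sets. The cuts (16) for $(S,H\setminus S)$ and $(H\setminus S,S)$ bound the term of $S$ by $z$. This proves the first assertion.

Now let $H=\{1,\dots,n\}$. Take $n-1$ successor pairs of weight one, each with its own lecture in a first time block and its own lecture in a second. Lectures in the first block are compatible with $\{1,\dots,n-1\}$, and those in the second with $\{2,\dots,n\}$. Every fractional assignment fills both sets exactly. Summing $\|x-y\|\ge\sum_hh\,(y_h-x_h)$ over the pairs shows that the transport bound is at least $n-1$.

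Assign every lecture uniformly to its compatible halls, and consider a cut (16) with $\delta>0$. The sets $S_1,S_2$ are disjoint, and the bracket is at most $(|S_1|+|S_2|)/(n-1)-1$. If $\delta\le1$, the right-hand side is at most $1/(n-1)$. If $\delta>1$, some hall belongs to neither set, and the right-hand side is nonpositive. Thus $z=1/(n-1)$ is feasible for every pair, and the root bound is at most 1. ∎

### 4.2. The anchor procedure

Under full compatibility, Algorithm 1 of Raviv (2026) posts one cut for each anchor $(h_1,h_2)$, with
$$\delta=d(h_1,h_2),\qquad S_2=\{h:d(h_1,h)\ge\delta\},\qquad S_1=\{h:d(h,S_2)\ge\delta\}.$$

**Proposition 11.** *Let $n\ge3$ be odd and $D=2^{(n-1)/2}$. There are $n$ halls on a line and a single-cohort instance with $nD+1$ lectures whose optimum is $D$ and whose root bound under the anchor cuts is at most 3.*

*Proof.* Place halls at $0,1,2,4,\dots,D/2$ and at the mirror images of these points under $h\mapsto D-h$. Let $T=nD$. Lecture $0$ pays penalty $D$ outside hall $0$, lecture $T$ pays penalty $D$ outside hall $D$, and all other penalties vanish. The optimum is $D$.

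Consider the fractional assignment
$$x_t=\frac1T\mathbf 1+\Big(1-\frac1D\Big)\Big(\Big(1-\frac tT\Big)e_0+\frac tT\,e_D\Big).$$
Its total penalty is at most 2. For an anchor cut with $\delta>0$, let $S_0=H\setminus(S_1\cup S_2)$. The right-hand side of the cut for the pair $(t-1,t)$ equals
$$\delta\big(x_{t-1}(S_1)-x_t(S_1)-x_t(S_0)\big).$$
Every hall has mass at least $1/T$, and $x_{t-1}-x_t=(1-1/D)(e_0-e_D)/T$. The right-hand side is therefore at most $\delta/T$, and it is positive only if $S_0=\emptyset$ and $0\in S_1$.

In that case $S_1=\{h:|h-h_1|<\delta\}$. Since $0\in S_1$, we have $h_1<\delta$, so $h_2=h_1+\delta$. A hall strictly between $h_1$ and $h_2$ would belong to $S_1$ and lie at distance less than $\delta$ from $h_2\in S_2$, which is impossible. Hence $\delta$ is the gap to the right of $h_1$.

The gap to the right of any hall $h\ge1$ is at most $h$. It follows that $h_1=0$ and $\delta=1$. Thus $z_t=1/T$ satisfies all anchor cuts, and the root bound is at most $2+1=3$. ∎

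## 5. Conclusions and future research

Under metric distances, and within the ranges of Corollary 8, the best worst-case guarantee of a static compact model is determined up to constants by the number of halls and the size of the model. With one variable and $n^2$ cuts per pair, the optimal loss is $\Theta(\sqrt{n/\log n})$ on every campus. The complete biclique family can be weaker by a factor of order $\sqrt{n\log n}$. A constant loss with one variable per pair requires $2^{\Omega(n)}$ static cuts, whatever the layout.

These are worst-case statements about root bounds, and they are consistent with the small gaps that Raviv observes on real data. Our penalties are adversarial, and the constant in Proposition 7 is far too large for direct use. The $2(n-1)$ spanning-tree cuts of Proposition 10, however, are cheap to add and rule out the exponential loss of Proposition 11. Our lower bound does not apply to cuts separated during the solution process, which supports Raviv's proposal to develop dynamic separation.

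Two questions remain. The first is the order of $\Gamma_d(k,N)$ for general $k$ when $k\log N>n/\log^3n$, where Proposition 2 still holds but we do not prove a matching upper bound. The second is whether the optimal order can be reached with constants small enough to matter for a few hundred halls.
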